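\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\kp}{\mathsf P}
\newcommand{\cp}{\mathcal P}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\mcm}{\mathcal M}
\newcommand{\T}{\mathbf T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{sp}}

\title{Value Iteration in Aperiodic Robust Average-Reward MDPs\\ Has Every Period Except Two, Three and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative value iteration (RVI) converges in an average-reward Markov decision process (MDP) if all stationary policies induce unichain aperiodic Markov chains. The same guarantee has been stated for robust MDPs. In this paper, we show that it is false, and we determine what replaces it. Suppose that every stationary policy and every kernel in the uncertainty set induce a unichain aperiodic chain. We first prove that the possible asymptotic periods of robust RVI are exactly the positive integers other than $2$, $3$ and $4$. All of them occur with Kullback--Leibler balls of arbitrarily small radius, and in a model with $16$ states the greedy policy is suboptimal at every iteration. We then give a necessary and sufficient condition for convergence from all initial vectors. It restores the guarantee for almost every reward, and for every reward below a sharp radius. Finally, we prove that deciding convergence from all initial vectors is PSPACE-complete, and that convergence from the zero vector is undecidable.
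\end{abstract}

\section{Introduction}
In a Markov decision process (MDP), an agent controls a random system whose transition kernel is known \citep{puterman}. A robust MDP replaces this kernel by an uncertainty set and judges each policy by its worst case \citep{iyengar,nilim}. For systems that run indefinitely, the natural objective is the worst-case average reward.

\citet{wang} developed dynamic programming for this objective with general uncertainty sets. They proposed a limit method, which raises the discount factor along the iterations, and a direct method, robust relative value iteration (RVI). Up to normalization, both iterate the undiscounted robust Bellman operator. So does any receding-horizon robust controller. The long-run behavior of this one recursion therefore decides whether these methods find an optimal policy.

Without uncertainty, that behavior has been understood since \citet{sf}. The iterates become periodic, and the period is governed by the periods of the chains induced by optimal stationary policies. If these chains are aperiodic, RVI converges. Theorem 8 of \citet{wang} states the robust counterpart: robust RVI converges if every stationary policy and kernel induce a unichain aperiodic chain. Its proof infers a multi-step contraction from this hypothesis. However, several Bellman steps involve products of \emph{different} transition matrices, while the hypothesis concerns powers of a single matrix. In the non-robust case convergence follows anyway, from convexity of the Bellman operator. The robust operator is neither convex nor concave. We show that the theorem fails, and that robust value iteration has oscillations which no stationary chain reveals.

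\subsection{Challenges and Contributions}
All our examples and lower bounds satisfy both assumptions of \citet{wang}.
\begin{itemize}
\item \textbf{We determine all periods of robust RVI.} The difficulty in building a cycle is that the agent and the adversary may freeze any of their choices along it, independently in each state, and every chain obtained in this way must be aperiodic. We prove that this is impossible for periods $2$, $3$ and $4$, and possible for every larger period (Theorem~\ref{thm:periods}). The same classification holds for zero-sum stochastic games.

\item \textbf{We show that the output policy can be wrong forever.} For every Kullback--Leibler (KL) radius in $(0,1/3]$, we give a model on which robust RVI never converges, and on which both methods of \citet{wang} select a suboptimal policy at every iteration (Theorem~\ref{thm:policy}).

\item \textbf{We characterize convergence.} An oscillation corresponds to two moving sets of states, one maintained by the agent and one by the adversary (Theorem~\ref{thm:criterion}). It needs both a tie between optimal actions and an adversary who can change the support of a worst-case distribution (Theorem~\ref{thm:repair}). This gives a corrected convergence theorem and a sharp KL radius.

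\item \textbf{We show that a criterion as simple as the classical one should not be expected.} Convergence from all initial vectors is PSPACE-complete (Theorem~\ref{thm:pspace}). Convergence from zero is undecidable, even for fixed interval uncertainty sets of arbitrarily small width (Theorem~\ref{thm:undec}).
\end{itemize}

\subsection{Related Work}
\noindent\textbf{Undiscounted value iteration.} RVI is due to \citet{white}. The theory of \citet{sf} was extended to convex monotone additively homogeneous maps by \citet{ag}. Multi-step contraction conditions are studied by \citet{fst}. Periodicity can be avoided by changing the algorithm: one averages each iterate with the previous one or with an anchor. This is known to work for MDPs \citep{schweitzer,zurek}, games \citep{federgruen,agnt}, monotone maps \citep{lins} and robust MDPs \citep{wangatia}. Those results do not describe the unmodified recursion, which is the one that computes finite-horizon values.

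\smallskip\noindent\textbf{Robust average-reward MDPs.} \citet{tewari} treat interval sets. After \citet{wang}, optimal policies and Bellman equations were studied under weaker chain assumptions \citep{gpv,wangsi,wangatia}. \citet{xu} obtain a seminorm contraction for policy evaluation under restrictions on the radius. Our cycles show that, for optimal control, aperiodicity of the stationary chains implies no such contraction.

\smallskip\noindent\textbf{Nonexpansive maps and complexity.} Bounded orbits of sup-norm nonexpansive maps are asymptotically periodic \citep{weller,nussbaum}. \citet{ls} find the largest period of a monotone additively homogeneous map in each dimension, with no aperiodicity assumption. \citet{agh15,agh20} characterize uniqueness of fixed points through Boolean maps and dominions. Our Theorem~\ref{thm:criterion} adapts their idea to periodic points. Our reductions use the dual-rail encoding of \citet{goldschlager}, the simulation of counter machines by piecewise linear maps \citep[see][]{blondel}, and the removal of subtraction by a common offset, as used by \citet{balaji} for finite-horizon MDPs. The main new ingredient is the wheel of Definition~\ref{def:wheel}, which sustains an oscillation although all its stationary chains mix. We know of no earlier example with this property.

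\section{Preliminaries and Problem Model}
\noindent\textbf{Robust average-reward MDPs.} A model consists of a finite state space $\mcs$, finite action sets $\mca(s)$, real rewards $r(s,a)$, and nonempty compact sets $\cp^a_s\subseteq\Delta(\mcs)$. The uncertainty set is $\cp=\bigotimes_{s,a}\cp^a_s$. One may duplicate actions and rescale rewards to obtain a common action set and rewards in $[0,1]$. For a stationary policy $\pi$ and a kernel $\kp$, let $g^\pi_\kp$ be the average reward. The robust average reward is $g^\pi_\cp=\inf_{\kp\in\cp}g^\pi_\kp$, and $g^*_\cp=\sup_\pi g^\pi_\cp$. The robust Bellman operator is
\[
\T V(s)=\max_{a\in\mca(s)}\big\{r(s,a)+\sigma_{\cp^a_s}(V)\big\},\qquad \sigma_{\cp^a_s}(V)=\min_{p\in\cp^a_s}p^\top V .
\]
An action or deterministic policy attaining the maximum is \emph{greedy for $V$}. We write $\one_A$ for an indicator vector and $\spn(V)=\max V-\min V$. Scalars are added to vectors coordinatewise.

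A \emph{stationary chain} is a matrix $Q$ whose row $s$ belongs to $\bigcup_a\cp^a_s$ for every $s$. These are the chains induced by a deterministic stationary policy and a kernel in $\cp$.

\begin{assumption}\label{ass:uni}
Every stationary chain has exactly one recurrent class.
\end{assumption}
\begin{assumption}\label{ass:aper}
Every stationary chain has exactly one recurrent class, and this class is aperiodic.
\end{assumption}

Assumption~\ref{ass:aper} holds if and only if there is $J$ such that $Q^J$ has a positive column for every stationary chain $Q$. This is the form used by \citet{wang}. Both assumptions extend to randomized policies, because randomization only adds positive entries.

\smallskip\noindent\textbf{Robust RVI.} Given $V_0$ and a reference state $s^*$, robust RVI computes
\[
w_t=\T^tV_0-(\T^tV_0)(s^*),
\]
and stops when $\spn(w_{t+1}-w_t)$ falls below a tolerance. We call the infinite sequence $(w_t)$ a \emph{run}. The limit method \citep[Algorithm 2]{wang} uses discount factors $\gamma_t=\frac{t+1}{t+2}$, and by induction its $t$-th iterate is $\T^t0/(t+1)$. Its output policy is greedy for $\theta\,\T^t0$, where $\theta=1$ or $\theta=\frac t{t+1}$ according to whether the final maximization uses $\gamma_t$ or $\gamma_{t-1}$.

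Under Assumption~\ref{ass:uni}, the Bellman equation $\T h=h+g$ has a solution, $g=g^*_\cp$, and $h$ is unique up to a constant. Moreover, every run has a \emph{period}, the least $m\ge1$ with $w_{t+m}-w_t\to0$. The run converges if and only if its period is $1$, and then its limit is $h-h(s^*)$. These known facts are reviewed in Appendix~\ref{app:review}.

\smallskip\noindent\textbf{Uncertainty sets.} In an \emph{interval model}, each $\cp^a_s$ consists of the distributions whose coordinates lie in given intervals. In a \emph{KL model of radius $R$}, $\cp^a_s=\{q:D_{KL}(q\|p^a_s)\le R\}$ for a nominal kernel $(p^a_s)$. If $q(Z)=0$, then $D_{KL}(q\|p)\ge-\log(1-p(Z))$, with equality for $p$ conditioned on the complement of $Z$. Hence
\begin{equation}\label{eq:kl}
\text{some $q$ in the ball around $p$ has } q(Z)=0\quad\Longleftrightarrow\quad p(Z)\le\delta:=1-e^{-R}.
\end{equation}

\section{Periodic Behavior of Robust RVI}
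In this section, we classify the periods that are compatible with Assumption~\ref{ass:aper}. We start with the model behind all our constructions.

\begin{definition}[Wheel]\label{def:wheel}
Let $m\ge5$. The states are the unordered pairs $X=\{i,j\}$ of distinct elements of $\Z_m$. Write $X-1=\{i-1,j-1\}$, and let $E_k$ be the set of pairs containing $k$. At $X$ there is an action ``keep $i$'' for each $i\in X$, with reward $0$. It leads to a state of $E_{i-1}$: either $X-1$, or one of the \emph{slips} $\{i,k\}-1$ with $k\notin X$. We require of its uncertainty set that
\begin{itemize}
\item[(W1)] every distribution is supported in $E_{i-1}$ and vanishes at no more than one state of $E_{i-1}$;
\item[(W2)] for each slip, some distribution vanishes at that slip.
\end{itemize}
\end{definition}

Every wheel satisfies
\begin{equation}\label{eq:rot}
\T\one_{E_k}=\one_{E_{k+1}}\qquad(k\in\Z_m).
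\end{equation}
Indeed, if $k+1\in X$, the agent keeps $k+1$ and reaches $E_k$ surely. If $k+1\notin X$ and the agent keeps $i$, the only possible successor in $E_k$ is the slip $\{i,k+1\}-1$, which the adversary can remove.

The agent can follow one rotating element forever only by using time. A stationary policy sees an unordered pair, so it cannot tell which element was kept and which one has just slipped in. We prove in Lemma~\ref{lem:wheel} that this makes every stationary chain aperiodic.

\begin{theorem}[Periods]\label{thm:periods}
Under Assumption~\ref{ass:aper}, no run of robust RVI has period $2$, $3$ or $4$. Conversely, let $m\ge5$ and $0<R<\log\frac{m-1}{m-3}$. There is a KL model of radius $R$, with $\binom m2$ states and two actions per state, that satisfies Assumption~\ref{ass:aper} and has a run of period $m$.
\end{theorem}

Taking $m=5$ gives a counterexample to Theorem 8 of \citet{wang} with ten states, for every radius $0<R<\log2$. In this model no power of $\T$ is a contraction in a seminorm that vanishes only on constants.

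\begin{remark}
Theorem~\ref{thm:periods} also classifies the periods for finite zero-sum stochastic games with simultaneous moves, where a stationary chain is given by a pair of pure stationary strategies. The Shapley operator satisfies inequality \eqref{eq:comp} below, so the proof of the first part is unchanged. For the second part, let the players choose $i\in X$ and $k\notin X$, and draw the next state uniformly from $E_{i-1}$ without the slip $\{i,k\}-1$. Then \eqref{eq:rot} and Lemma~\ref{lem:wheel} apply. For $m=5$ all stationary chains are even irreducible, by Lemma~\ref{lem:five}.
\end{remark}

In the wheel itself all policies are optimal. The next theorem shows that the oscillation can arise from the zero vector and can mislead the agent.

\begin{theorem}[Suboptimal policies]\label{thm:policy}
For every $0<R\le1/3$ there is a KL model of radius $R$, with $16$ states and at most three actions per state, that satisfies Assumption~\ref{ass:aper} and has the following properties for $V_0=0$:
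\begin{itemize}
\item[(a)] $\spn(w_{t+1}-w_t)\ge1$ for every $t\ge0$;
\item[(b)] for every $t\ge1$, every policy $\pi$ greedy for $w_t$ has $g^\pi_\cp<g^*_\cp$;
\item[(c)] for every $t\ge1$, the policy returned by the limit method after $t$ steps is suboptimal.
\end{itemize}
If $\varepsilon$ is sufficiently small and every reward is changed by at most $\varepsilon$, then (a) and (b) remain true as long as $t+1\le1/(4\varepsilon)$.
\end{theorem}

Part (c) concerns only the policy. The convergence of the value estimate of the limit method to $g^*_\cp$ \citep[Theorem 4]{wang} is not affected.

\section{Convergence of Robust RVI}
We now ask when robust RVI does converge. Fix a solution $(g,h)$ of the Bellman equation and put $F=\T-g$. For $A,B\subseteq\mcs$, define
\begin{align*}
U(A)&=\{s: F(h+\varepsilon\one_A)(s)=h(s)+\varepsilon\text{ for some }\varepsilon>0\},\\
D(B)&=\{s: F(h-\varepsilon\one_B)(s)=h(s)-\varepsilon\text{ for some }\varepsilon>0\}.
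\end{align*}
Let $\mca^*(s)$ be the set of actions greedy for $h$, and let $\mcm^a_s=\arg\min_{p\in\cp^a_s}p^\top h$ be the set of worst-case distributions. Suppose that both sides are restricted to these optimal choices. Then $D(B)$ consists of the states from which the adversary can force the next state into $B$. For polytopes, $U(A)$ consists of those from which the agent can force it into $A$ (Lemma~\ref{lem:UD}).

\begin{definition}
A set $A\subseteq\mcs$ is \emph{persistent} if $U^t(A)$ and $D^t(\mcs\setminus A)$ are nonempty for all $t\ge0$.
\end{definition}

\begin{theorem}[Exact criterion]\label{thm:criterion}
Under Assumption~\ref{ass:uni}, robust RVI converges from every $V_0$ if and only if there is no persistent set.
\end{theorem}

The criterion shows what must be added to aperiodicity.

\begin{theorem}[Corrected convergence theorem]\label{thm:repair}
Under Assumption~\ref{ass:aper}, robust RVI converges from every $V_0$ if one of the following holds:
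\begin{itemize}
\item[(i)] every $\mca^*(s)$ is a singleton;
\item[(ii)] for every $s$ and $a\in\mca^*(s)$, all distributions in $\mcm^a_s$ have the same support.
\end{itemize}
For fixed uncertainty sets, (i) holds for Lebesgue-almost every reward function.
\end{theorem}

Condition (ii) contains the non-robust case. Condition (i) contains robust policy evaluation, because a fixed policy amounts to one action with uncertainty set $\sum_a\pi(a|s)\cp^a_s$. These two special cases are also covered by \citet{ag}. Convergence for almost every reward comes with no uniform rate: by the last assertion of Theorem~\ref{thm:policy}, the number of iterations is unbounded over rewards satisfying (i), even with fixed uncertainty sets and bounded rewards.

Theorem~\ref{thm:criterion} refers to orbits of sets, which can be exponentially long. The next result shows that this difficulty belongs to the problem itself.

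\begin{theorem}[Complexity]\label{thm:pspace}
Consider models that satisfy Assumption~\ref{ass:aper}, with rational rewards and with polytopic uncertainty sets given by their rational vertices. Deciding whether robust RVI converges from every $V_0$ is PSPACE-complete. It is PSPACE-hard even when all rewards are zero.
\end{theorem}

Thus, unless $\mathrm{NP}=\mathrm{PSPACE}$, convergence is not equivalent to any condition of the form ``every stationary policy and vertex kernel pass a polynomial-time test''. For a specified initial vector, there is no algorithm at all.

\begin{theorem}[Undecidability]\label{thm:undec}
For every rational $0<\lambda<1/2$ there are fixed states, actions and interval uncertainty sets, with rational endpoints and widths at most $\lambda$, that satisfy Assumption~\ref{ass:aper} and for which the following problem is undecidable: given a rational reward function, does robust RVI converge from $V_0=0$?
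\end{theorem}

By Theorem~\ref{thm:repair}(ii), the answer is always yes if the uncertainty set is replaced by any one of its kernels.

\section{Examples}
We apply the results to the three uncertainty models considered by \citet{wang}.

\smallskip\noindent\textbf{Contamination model.} For a common radius $0<R\le1$, the support function is $R\min V+(1-R)(p^a_s)^\top V$. The first term does not depend on $(s,a)$. The second is monotone and increases by $(1-R)c$ when $c$ is added to $V$. This gives the familiar bound $\spn(\T V-\T V')\le(1-R)\spn(V-V')$, so robust RVI always converges.

\smallskip\noindent\textbf{Total variation.} For a common radius $0<R\le1$, the adversary removes mass $R$ and places it anywhere. The support function is
\[
R\min V+\min\Big\{q^\top V:\ 0\le q\le p^a_s,\ \textstyle\sum_xq(x)=1-R\Big\},
\]
and the same bound follows.

\smallskip\noindent\textbf{KL divergence.} Suppose that the nominal MDP satisfies Assumption~\ref{ass:aper}, and let $p_{\min}$ be its smallest positive transition probability. If
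\[
R<-\log(1-p_{\min}),
\]
then by \eqref{eq:kl} every distribution in a ball has the nominal support. Theorem~\ref{thm:repair}(ii) gives convergence for all rewards and initial vectors. This threshold is sharp for every $p_{\min}\le1/4$: the ten-state wheel of Appendix~\ref{app:periods}, with $\eta=p_{\min}$, cycles at $R=-\log(1-p_{\min})$.

\section{Conclusion}
In a robust MDP, aperiodicity of all stationary chains excludes the periods $2$, $3$ and $4$ from value iteration, and no others. Convergence is decided by the dynamics of sets of states, and it is computationally hard to recognize. In practice, unmodified robust RVI is safe for aperiodic models with unique optimal actions or fixed supports. In other models, one of the known averaged variants is needed for a general guarantee, even if every stationary chain mixes.

\appendix
\section{Review of the Robust Bellman Operator}\label{app:review}
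The operator $\T$ is monotone and satisfies $\T(V+c)=\T V+c$. Hence $\max(\T V-\T V')\le\max(V-V')$, and $\T$ is nonexpansive in the sup norm. Choosing $a$ greedy for $V$ and $p\in\cp^a_s$ worst for $V'$ gives, at each state $s$,
\begin{equation}\label{eq:comp}
\T V(s)-\T V'(s)\le p^\top(V-V')\quad\text{for some }p\in\textstyle\bigcup_a\cp^a_s .
\end{equation}
Write $A\to B$ if every $s\in A$ has a distribution $p\in\bigcup_a\cp^a_s$ with $p(B)=1$. By \eqref{eq:comp},
\begin{equation}\label{eq:arrow}
\max(\T V-\T V')=\max(V-V')\quad\Longrightarrow\quad\arg\max(\T V-\T V')\to\arg\max(V-V').
\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass:uni}, $\T h=h+g$ has a solution, $g=g^*_\cp$, and $h$ is unique up to a constant. Let $F=\T-g$. For every $V_0$ there are $m\ge1$ and vectors $(x^k)_{k\in\Z_m}$, distinct modulo constants, such that $Fx^k=x^{k+1}$ and $F^tV_0-x^t\to0$. In particular, the run has period $m$.
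\end{lemma}
\begin{proof}
Two solutions $(g,h)$ and $(g',h')$ have $g=g'$, since $\T^th-\T^th'$ is bounded. By \eqref{eq:arrow}, the sets $A=\arg\max(h-h')$ and $B=\arg\max(h'-h)$ satisfy $A\to A$ and $B\to B$. If they were disjoint, some stationary chain would have two recurrent classes. So $h-h'$ is constant.

For existence, let $V_\gamma=\T(\gamma V_\gamma)$ be the discounted value and put $u_\gamma=V_\gamma-\min V_\gamma$. Then $u_\gamma+g_\gamma=\T(\gamma u_\gamma)$, where $g_\gamma=(1-\gamma)\min V_\gamma$ is bounded. Suppose that $\|u_\gamma\|_\infty\to\infty$ along a sequence $\gamma\to1$. A limit point of $u_\gamma/\|u_\gamma\|_\infty$ is then a nonconstant fixed point of the operator with zero rewards, contrary to uniqueness. So $(g_\gamma,u_\gamma)$ has a limit point, which is a solution. Any solution has $g=g^*_\cp$ \citep[Theorem 7]{wang}.

We use the following theorem \citep{weller,nussbaum}: every bounded orbit of a sup-norm nonexpansive self-map of $\mathbb R^n$ converges to a periodic orbit. It applies because $Fh=h$. Let $m$ be the least period of the limiting orbit. If $F^jx^k=x^k+c$, then $x^k=F^{jm}x^k=x^k+mc$, so $c=0$ and $m$ divides $j$.
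\end{proof}

\section{Stationary Chains of the Wheel}
We prove aperiodicity in a form that also serves for Theorem~\ref{thm:pspace}. Let $N$ be a finite set of \emph{tokens}, with a surjective \emph{phase} map $\phi:N\to\Z_m$. The states are the unordered pairs of tokens with different phases. For a token $v$ and a phase $l\ne\phi(v)$, let $E_{v,l}$ be the set of states $\{v,w\}$ with $\phi(w)\ne l$.

\begin{lemma}\label{lem:wheel}
Suppose that $m\ge6$, or that $m=5$ and $\phi$ is bijective. Let $Q$ be a stochastic matrix such that, for each state $X$, the row $Q(X,\cdot)$ is positive on some set $E_{v,l}$ with $\phi(v)+1\in\phi(X)$. Then $Q$ has one recurrent class, and it is aperiodic.
\end{lemma}
\begin{proof}
Call the cyclic subclasses of the recurrent classes \emph{cells}. Cells are disjoint. The rows of a cell $C$ are supported in a cell $C^+$, and $C\mapsto C^+$ permutes the cells of each recurrent class cyclically. We must show that there is only one cell.

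Say that $C$ \emph{owns} $v$ if $E_{v,l}\subseteq C$ for some $l$, and fix such an $l=l(v)$. A token has at most one owner, because $E_{v,l}\cap E_{v,l'}\neq\emptyset$. Every cell owns a token, because it contains the support of a row. A \emph{conflict} is a pair of owned tokens $v,w$ with different phases and different owners. The state $\{v,w\}$ cannot lie in both owners, so each conflict satisfies
\begin{equation}\label{eq:block}
l(v)=\phi(w)\quad\text{or}\quad l(w)=\phi(v).
\end{equation}
Let $\Phi(C)$ be the set of phases of the tokens owned by $C$. Call $C$ \emph{large} if $|\Phi(C)|\ge m-2$.

\emph{Step 1: either $\Phi(C)-1\subseteq\Phi(C^+)$, or $C^+$ is large.} Suppose that $C$ owns $v$ and $\phi(v)-1\notin\Phi(C^+)$. For each of the $m-2$ phases $k\notin\{\phi(v),l(v)\}$, there is a state $\{v,w\}\in C$ with $\phi(w)=k$. Its row shows that $C^+$ owns a token of phase $\phi(v)-1$ or $k-1$. The first is excluded, so $C^+$ is large. In particular, the successor of a large cell is always large.

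\emph{Step 2: every recurrent class contains a large cell.} Suppose that some class does not. Applying Step 1 repeatedly, we find $m$ tokens, one of each phase, owned by its cells. No cell owns more than $m-3$ of them. Each is therefore in conflict with at least three others, which gives at least $3m/2$ conflicts. But for each of these tokens $v$, only one other token $w$ has $\phi(w)=l(v)$. So \eqref{eq:block} allows at most $m$ conflicts, a contradiction.

\emph{Step 3: there is at most one large cell.} If $m=5$, two large cells would own six distinct tokens, and there are only five. Let $m\ge6$, and take $m-2$ tokens of distinct phases from each of two large cells. There are at least $(m-2)(m-3)$ conflicts between the two groups. By \eqref{eq:block} there are at most $2(m-2)$, a contradiction.

By Steps 2 and 3 there is one recurrent class and one large cell $C$. By Step 1, $C^+=C$.
\end{proof}

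The next lemma lets us attach further states to the ten pairs of $\Z_5$. Call the row of a pair $X$ \emph{regular} if, for some $i\in X$, it is positive at $X-1$ and at two or more other states of $E_{i-1}$.

\begin{lemma}\label{lem:five}
Let $Q$ be a stochastic matrix on a set containing the ten pairs, such that some pair is reachable from every state.
\begin{itemize}
\item[(a)] If all pairs have regular rows, then $Q$ has one recurrent class. It is aperiodic and contains all pairs.
\item[(b)] Suppose that $Q(z,z)>0$ for a state $z$, and that $Q(X,z)>0$ for each pair $X$ whose row is not regular. Then $Q$ has one recurrent class, and it is aperiodic.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The transitions from $X$ to $X-1$ form two cycles of length $5$, consisting of the pairs $\{k,k+1\}$ and of the pairs $\{k,k+2\}$. Each $E_k$ contains two states of each cycle. A regular row therefore reaches both cycles, so all pairs communicate. It also reaches two distinct states $Y$ and $Y-e$ of one cycle, with $1\le e\le4$. This gives paths of lengths $1$ and $1+e$ with the same endpoints. The period divides both $5$ and $e$, so it is $1$. The pairs are reachable from every state, and hence belong to the only recurrent class.

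(b) By (a), we may assume that some row is not regular. Replace all such rows by regular ones, so that the pairs communicate. From any pair, a shortest path to a modified pair uses only original rows. Hence $z$ is reachable under $Q$ from every state, and $z$ has a loop.
\end{proof}

\section{Proof of Theorem \ref{thm:periods}}\label{app:periods}
\noindent\textbf{Periods $m\ge5$.} The condition on $R$ says that $0<\delta<2/(m-1)$. Put $\eta=\min\{\delta,1/(m-1)\}$, so that $\eta\le\delta<2\eta$. For each action of the wheel, give nominal probability $\eta$ to every slip and $1-(m-2)\eta\ge\eta$ to $X-1$. By \eqref{eq:kl}, the KL ball satisfies (W1) and (W2). Lemma~\ref{lem:wheel} with $N=\Z_m$ gives Assumption~\ref{ass:aper}. By \eqref{eq:rot}, the run from $\one_{E_0}$ has period $m$.

\smallskip\noindent\textbf{Periods $2$, $3$ and $4$.} Suppose that the orbit $(x^k)$ of Lemma~\ref{lem:basic} has period $m\in\{2,3,4\}$. We will find $q\ge2$ and disjoint nonempty sets $(C_k)_{k\in\Z_q}$ with $C_{k+1}\to C_k$. Since the sets are disjoint, one stationary chain $Q$ realizes all these transitions. Rows of $Q^J$ indexed by $C_0$ and by $C_1$ then have disjoint supports for every $J$, contrary to Assumption~\ref{ass:aper}.

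The quantity $d_j=\max(x^{k+j}-x^k)$ is nonincreasing and periodic in $k$, so it does not depend on $k$. Let $M^j_k=\arg\max(x^{k+j}-x^k)$. By \eqref{eq:arrow},
\[
M^j_{k+1}\to M^j_k .
\]
Let $d=\max\{d_1,d_{-1}\}=\|x^{k+1}-x^k\|_\infty>0$, and fix $j\in\{1,-1\}$ with $d_j=d$.

\emph{Case 1: $d_{2j}<2d$.} This always holds for $m=2$, where $d_{2j}=0$, and for $m=3$, where $d_{2j}=d_{-j}\le d$. A state $s\in M^j_k\cap M^j_{k+j}$ would have $x^{k+2j}(s)-x^k(s)=2d$. So sets $M^j_k$ with consecutive indices are disjoint. For $m\le3$, take $C_k=M^j_k$. For $m=4$, take $C_0=M^j_0\cup M^j_2$ and $C_1=M^j_1\cup M^j_3$.

\emph{Case 2: $m=4$ and $d_2\ge2d$.} Let $s\in M^2_k$. One step changes a coordinate by at most $d$, so
\[
x^{k+2}(s)=x^k(s)+2d,\qquad x^{k+1}(s)=x^{k+3}(s)=x^k(s)+d.
\]
For $i=k+1,k+2,k+3$, the difference $x^{i+2}(s)-x^i(s)$ is therefore $0,-2d,0$, and $s\notin M^2_i$. Take $C_k=M^2_k$. \qed

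\section{Proof of Theorem \ref{thm:policy}}
\noindent\textbf{The model.} Since $R\le1/3$, we have $\delta<3/10$. The states are the ten pairs, five states $c_k$ with $k\in\Z_5$, and a state $z$. The actions and nominal transitions are as follows.
\begin{itemize}
\item At a pair $X$, ``keep $i$'' has reward $0$ for each $i\in X$. It gives probability $2\delta/3$ to each of its three slips, $\delta/3$ to $c_{i-1}$, and $1-7\delta/3>\delta$ to $X-1$.
\item At $c_k$, ``wait'' has reward $0$ and leads to $\{k-1,k\}$. The action ``gamble'' has reward $-1/4$ and leads to $\{k+1,k+2\}$.
\item The states of $E_1\cup\{c_1\}$ also have an action ``borrow'', with reward $1$, leading to $z$.
\item At $z$, the only action has reward $-4$ and leads to $z$ or $\{0,1\}$ with equal probabilities.
\end{itemize}
By \eqref{eq:kl}, after ``keep $i$'' the adversary can remove any one slip together with $c_{i-1}$. It cannot remove two slips, or $X-1$, or either successor of $z$. Thus keep actions give regular rows, and Lemma~\ref{lem:five}(b) gives Assumption~\ref{ass:aper}.

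\smallskip\noindent\textbf{The iterates.} Let $V_t=\T^t0$, and read indices of states modulo $5$. We claim that for $t\ge1$,
\begin{equation}\label{eq:ind}
V_t=\one_{E_t}\text{ on pairs},\qquad V_t(c_t)=1,\qquad 0\le V_t(c_k)\le1\text{ for all }k,\qquad V_t(z)\le-3 .
\end{equation}
This holds for $t=1$ because of the borrow actions. Assume it for $t$. Borrowing now has value at most $-2$. Keeping $t+1$ leads into $E_t\cup\{c_t\}$ and has value $1$, and no action has a larger value. At a pair not containing $t+1$, ``keep $i$'' has value $0$, since the adversary removes $c_{i-1}$ and the one slip in $E_t$. At $c_k$, waiting has value at least $0$, and it has value $1$ if $k=t+1$. Finally, $V_{t+1}(z)\le-4+1$. This proves \eqref{eq:ind}.

For $t\ge1$, the vector $V_{t+1}-V_t$ takes the values $1$ and $-1$. Also $\spn(V_1)=5$. So $\spn(w_{t+1}-w_t)\ge2$ for all $t$, which gives (a). Since $V_t-tg^*_\cp$ is bounded, \eqref{eq:ind} also gives $g^*_\cp=0$.

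\smallskip\noindent\textbf{The policies.} Let $\pi$ be greedy for $\theta V_t$, where $t\ge1$ and $1/2\le\theta\le1$. Borrowing has value at most $1-3\theta<0$, so $\pi$ never borrows. At $c_{t-1}$ and $c_{t-2}$, waiting has value $0$ and gambling has value $\theta-1/4>0$. So $\pi$ gambles at both states.

Consider $\pi$ under the nominal kernel. The state $z$ is transient, and all pairs are recurrent by Lemma~\ref{lem:five}(a). The pair $\{t,t-1\}$ leads with positive probability to $c_{t-1}$ or $c_{t-2}$. Thus all rewards on the recurrent class are nonpositive, and one is negative. It follows that $g^\pi_\cp<0$, which proves (b) and (c). There are finitely many policies, so there is $\Delta>0$ such that $g^\pi_\cp\le-\Delta$ whenever $\pi$ never borrows and gambles at two consecutive states $c_k$.

\smallskip\noindent\textbf{Perturbations.} Change each reward by at most $\varepsilon<\Delta/2$, and let $(t+1)\varepsilon\le1/4$. Then $V_t$, $V_{t+1}$ and all action values at $V_t$ change by at most $1/4$. The span of $V_{t+1}-V_t$ stays at least $1$. For $\theta=1$ the comparisons above have margin at least $3/4$, so they remain strict. Average rewards change by at most $\varepsilon$, so the greedy policies remain suboptimal. \qed

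\section{Proofs of Theorems \ref{thm:criterion} and \ref{thm:repair}}
We always have $h\le F(h+\varepsilon\one_A)\le h+\varepsilon$, so $U$ is monotone under inclusion. For $0<\varepsilon'<\varepsilon$,
\[
F(h+\varepsilon\one_A)\le F(h+\varepsilon'\one_A)+\varepsilon-\varepsilon'.
\]
Hence the equality defining $U(A)$ remains true when $\varepsilon$ is decreased. The same statements hold for $D$. There are finitely many sets and states, so for all small $\varepsilon>0$ and all $A,B$,
\begin{equation}\label{eq:UD}
F(h+\varepsilon\one_A)\ge h+\varepsilon\one_{U(A)},\qquad F(h-\varepsilon\one_B)\le h-\varepsilon\one_{D(B)} .
\end{equation}

\begin{lemma}\label{lem:UD}
(a) $s\in D(B)$ if and only if, for every $a\in\mca^*(s)$, some $p\in\mcm^a_s$ has $p(B)=1$.

(b) If $s\in U(A)$, then for some $a\in\mca^*(s)$, every $p\in\mcm^a_s$ has $p(A)=1$. The converse holds for polytopic uncertainty sets.
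\end{lemma}
\begin{proof}
For small $\varepsilon$, only actions in $\mca^*(s)$ can be greedy for $h-\varepsilon\one_B$ or $h+\varepsilon\one_A$. Fix such an action and write $\sigma=\sigma_{\cp^a_s}$. For $p\in\cp^a_s$ we have $p^\top h-\varepsilon p(B)\ge\sigma(h)-\varepsilon$, with equality exactly when $p\in\mcm^a_s$ and $p(B)=1$. This proves (a). For $p\in\mcm^a_s$ we have $\sigma(h+\varepsilon\one_A)\le\sigma(h)+\varepsilon p(A)$, which proves the first part of (b). For the converse, take $\varepsilon$ smaller than $p^\top h-\sigma(h)$ for all vertices $p\notin\mcm^a_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $A$ be persistent, $B=\mcs\setminus A$, and $V_0=h+\varepsilon\one_A=h+\varepsilon-\varepsilon\one_B$. By \eqref{eq:UD},
\[
\varepsilon\one_{U^t(A)}\le F^tV_0-h\le\varepsilon-\varepsilon\one_{D^t(B)} .
\]
So $\spn(F^tV_0-h)\ge\varepsilon$ for all $t$. The only possible limit of the run is $h-h(s^*)$, so it does not converge.

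Conversely, take a run that does not converge, with limiting orbit $(x^k)$. No $x^k-h$ is constant. Hence
\[
A_k=\arg\max(x^k-h),\qquad B_k=\arg\min(x^k-h)
\]
are nonempty and disjoint. The number $M=\max(x^k-h)$ is nonincreasing and periodic in $k$, and so is constant. For small $\varepsilon$ we have $x^k\le h+\varepsilon\one_{A_k}+M-\varepsilon$. Apply $F$ and evaluate at $s\in A_{k+1}$. This gives $F(h+\varepsilon\one_{A_k})(s)\ge h(s)+\varepsilon$. Together with the symmetric argument, it shows that
\begin{equation}\label{eq:moving}
A_{k+1}\subseteq U(A_k),\qquad B_{k+1}\subseteq D(B_k).
\end{equation}
By monotonicity of $U$ and $D$, the set $A_0$ is persistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Suppose that a run does not converge, and take the sets in \eqref{eq:moving}.

(i) At each state choose a worst-case distribution of the unique greedy action. By Lemma~\ref{lem:UD}(a), we can do this so that $\bigcup_kB_k$ is closed for the resulting chain $Q$. By Lemma~\ref{lem:UD}(b), $Q$ moves $A_{k+1}$ into $A_k$ for every $k$. Let $c$ index a positive column of $Q^J$. Starting the chain in $A_{k+J}$ shows that $c\in A_k$ for every $k$. Starting it in $B_0$ shows that $c\in B_k$ for some $k$. This contradicts $A_k\cap B_k=\emptyset$.

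(ii) By Lemma~\ref{lem:UD}(b), we can choose greedy actions and worst-case distributions so that $\bigcup_kA_k$ is closed. By Lemma~\ref{lem:UD}(a) and equality of the supports, the resulting chain moves $B_{k+1}$ into $B_k$ for every $k$. The same contradiction follows with the roles exchanged.

If (i) fails, there is a set $I$ of $|\mcs|+1$ state-action pairs on which
\[
r(s,a)=g+h(s)-\sigma_{\cp^a_s}(h).
\]
With $h(s^*)=0$, the right side is a Lipschitz function of the $|\mcs|$ real parameters $(g,h)$. So the restriction of $r$ to $I$ lies in a fixed null subset of $\mathbb R^I$. There are finitely many sets $I$, and the last assertion follows.
\end{proof}

\section{Proof of Theorem \ref{thm:pspace}}
\noindent\textbf{Membership.} Enumerate the deterministic policies $\pi$ and the vertex kernels. For each resulting chain $Q$, solve $h+g=r_\pi+Qh$ with $h(s^*)=0$. The solution is unique because $Q$ is unichain. Test it against the Bellman equation. One of these tests succeeds, since the Bellman solution has greedy actions and worst-case vertices. By Lemma~\ref{lem:UD}, $U$ and $D$ can then be evaluated in polynomial time. Both fix $\emptyset$, so persistence of a set can be tested by $2^{|\mcs|}$ iterations. Testing all sets takes polynomial space, and Theorem~\ref{thm:criterion} applies.

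\smallskip\noindent\textbf{A hard problem.} Given a Boolean circuit for a map $\Gamma:\{0,1\}^n\to\{0,1\}^n\cup\{\bot\}$, it is PSPACE-hard to decide whether some trajectory of $\Gamma$ avoids $\bot$ forever. To see this, fix a polynomial-space machine and an input. Let strings encode a configuration and a counter whose range exceeds the number of configurations. Map a string with an accepting configuration to the initial configuration with counter $0$. Among the other strings, send those that are malformed, rejecting or at the counter limit to $\bot$. Otherwise perform one step and increase the counter. A trajectory avoiding $\bot$ must restart infinitely often, so one exists exactly when the machine accepts.

\smallskip\noindent\textbf{A monotone network.} Let $N_0=\{1,\dots,n\}\times\{0,1\}$, and encode $x\in\{0,1\}^n$ by $\hat x=\{(i,x_i):i\le n\}$. Using De Morgan's laws, compute from this code, with AND and OR gates only, each bit of $\Gamma(x)$, its negation, and the flag $\Gamma(x)\ne\bot$. Conjoin each of the $2n$ outputs with this flag and with $\bigwedge_i((i,0)\vee(i,1))$. Insert copy gates so that the circuit has depth $m\ge6$ and each layer reads only the previous layer. Identify the output layer with $N_0$. This gives layers $N_k$ for $k\in\Z_m$. Add to $N_1$ an \emph{alarm} $\alpha=\bigvee_i((i,0)\wedge(i,1))$, which no gate reads.

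The elements of $N=\bigcup_kN_k$ are our tokens, and $\phi=k$ on $N_k$. Each $u\in N_k$ is a disjunction of conjunctions, described by a nonempty list $\mathcal G_u$ of nonempty subsets of $N_{k-1}$. For $Y\subseteq N$, put
\[
f(Y)=\{u: G\subseteq Y\text{ for some }G\in\mathcal G_u\}.
\]
Then $f$ is monotone, $f(\emptyset)=\emptyset$, $f(N_k)=N_{k+1}$, and:
\begin{itemize}
\item[(C1)] $f^m(\hat x)$ is the code of $\Gamma(x)$ if $\Gamma(x)\ne\bot$, and is empty otherwise;
\item[(C2)] if $Y\subseteq N_0$ omits both $(i,0)$ and $(i,1)$ for some $i$, then $f^m(Y)=\emptyset$;
\item[(C3)] $\alpha\in f(Y)$ exactly when $Y$ contains both $(i,0)$ and $(i,1)$ for some $i$.
\end{itemize}

\smallskip\noindent\textbf{The robust MDP.} The states are the pairs of tokens with different phases, and all rewards are $0$. For $l\ne\phi(v)$, let $\mu_{v,l}$ be uniform on the states $\{v,w\}$ with $\phi(w)\ne l$ or $w=\alpha$. The actions at $\{u,u'\}$ are the sets $G\in\mathcal G_u\cup\mathcal G_{u'}$, with uncertainty set
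\[
\operatorname{conv}\{\mu_{v,l}:v\in G,\ l\ne\phi(v)\}.
\]
This model is constructed in polynomial time. It satisfies Assumption~\ref{ass:aper} by Lemma~\ref{lem:wheel}.

Here $h=0$, so all actions are greedy and all distributions are worst-case. Let $[Y]$ be the set of states that meet $Y\subseteq N$. For $A\subseteq\mcs$, define
\[
A^\circ=\{v:\mu_{v,l}(A)=1\text{ for all }l\},\qquad A^\bullet=\{v:\mu_{v,l}(A)>0\text{ for all }l\}.
\]
Both operations are monotone, $A^\circ\subseteq A^\bullet$, and $Y\subseteq[Y]^\circ$. Lemma~\ref{lem:UD} gives
\begin{equation}\label{eq:bool}
U(A)=[f(A^\circ)],\qquad D(\mcs\setminus A)=\mcs\setminus[f(A^\bullet)].
\end{equation}

Call $Z\subseteq N$ \emph{clean} if it lies in one layer $N_k$ and omits $\alpha$. Then $[Z]\ne\mcs$ and
\begin{equation}\label{eq:clean}
[Z]^\circ=[Z]^\bullet=Z .
\end{equation}
Indeed, let $v\notin Z$. Then $\mu_{v,k}([Z])=0$ if $\phi(v)\ne k$, and $\mu_{v,l}([Z])=0$ for every $l$ if $\phi(v)=k$. If $Z$ is not clean, it contains $\alpha$ or meets two layers. In either case $[Z]^\bullet$ contains at least $m-2$ entire layers. If $Z$ meets three layers, then $[Z]^\bullet=N$.

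\smallskip\noindent\textbf{Correctness.} Suppose that the trajectory of $x$ avoids $\bot$. By (C1) and (C3), all sets $f^t(\hat x)$ are nonempty and clean. By \eqref{eq:bool} and \eqref{eq:clean}, the set $[\hat x]$ is persistent.

Conversely, let $A$ be persistent. Put $Y_1=f(A^\circ)$, $Z_1=f(A^\bullet)$, and
\[
Y_{t+1}=f([Y_t]^\circ),\qquad Z_{t+1}=f([Z_t]^\bullet).
\]
Then $U^t(A)=[Y_t]$ and $D^t(\mcs\setminus A)=\mcs\setminus[Z_t]$, and $\emptyset\ne Y_t\subseteq Z_t$. If some $Z_t$ were not clean, $Z_{t+1}$ would contain $m-2\ge4$ layers. This would give $Z_{t+2}=N$, contrary to persistence. So all $Y_t$ and $Z_t$ are clean, and \eqref{eq:clean} gives $Y_{t+1}=f(Y_t)$ and $Z_{t+1}=f(Z_t)$.

Every $m$ steps both sets lie in $N_0$. At such a time, for each $i$, the set $Y_t$ contains at least one of $(i,0),(i,1)$ by (C2), and $Z_t$ contains at most one by (C3). Hence $Y_t=Z_t$ is a code. By (C1), these codes form a trajectory avoiding $\bot$.

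By Theorem~\ref{thm:criterion}, robust RVI fails to converge from some $V_0$ exactly when such a trajectory exists. PSPACE is closed under complement, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:undec}}
We first put a counter machine into a convenient form. The symbol $(\cdot)^+$ denotes the coordinatewise positive part, and $e_n$ is the last unit vector.

\begin{lemma}\label{lem:relu}
There are a matrix $L\in\Z^{n\times n}$ with $Le_n=0$ and a computable family of vectors $\xi(0)\in\mathbb N^n$ with the following properties. For each of them, the sequence $\xi(t+1)=(L\xi(t))^+$ grows at most linearly, and either $\xi_n(t)=0$ for all $t$, or $\xi(\tau)=e_n$ at the first time $\tau$ with $\xi_n(\tau)\ne0$. It is undecidable which case holds.
\end{lemma}
\begin{proof}
A counter machine has finitely many labels and nonnegative counters $u_i$. An increment label increases a counter and jumps. A test label jumps to one label if a counter is zero, and otherwise decreases that counter and jumps to another label. There is a fixed machine for which halting from given counter values is undecidable \citep{minsky}. By appending loops, we may assume that it empties all counters before reaching its halting label.

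Use the coordinates $u_i$, a coordinate $x_q$ for each label, and coordinates $y_q,o_q$ for each test label $q$. Let $i(q)$ be the counter used by $q$. Update all coordinates simultaneously by
\begin{align*}
y_q&\leftarrow x_q^+,\qquad o_q\leftarrow(x_q-u_{i(q)})^+,\\
u_i&\leftarrow\Big(u_i+\sum_{q\text{ increments }i}x_q-\sum_{q\text{ tests }i}x_q\Big)^+,\\
x_{q'}&\leftarrow\Big(\sum_{q\in I(q')}x_q+\sum_{q\in I_0(q')}o_q+\sum_{q\in I_+(q')}(y_q-o_q)\Big)^+ .
\end{align*}
Here $I(q')$ is the set of increment labels that jump to $q'$. The sets $I_0(q')$ and $I_+(q')$ consist of the test labels that jump to $q'$ on a zero and on a nonzero counter, respectively.

Encode a configuration by its counters and by $x_q=1$ for its label, with all other coordinates zero. An increment is executed in one update. A test is executed in two: the first sets $y_q=1$, records in $o_q$ whether the counter was zero, and decreases it if possible; the second selects the next label. No counter grows by more than one per update. Let coordinate $n$ be that of the halting label. It occurs on no right-hand side, so $Le_n=0$.
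\end{proof}

\noindent\textbf{The model.} The states are the ten pairs and $s_0,s_1,\dots,s_n$. Each pair $X$ has its two keep actions. They give probability exactly $1-2\lambda$ to $X-1$, a probability in $[0,\lambda]$ to each slip, and $0$ to all other states. The three slip probabilities sum to $2\lambda$. So (W1) and (W2) hold, and these rows are regular.

Put $\beta=(1-\lambda)/(n+1)$, and let $L_i$ be the $i$-th row of $L$. For each row vector $\ell\in\{0,L_1,\dots,L_n,e_n^\top\}$, define an action $\ell$ by the interval constraints
\[
p(s_j)=\beta+\varepsilon\ell_j\quad(1\le j\le n),\qquad p(s_0)=\beta-\varepsilon\sum_j\ell_j,\qquad p(X)\in[0,\lambda]\text{ for each pair }X.
\]
The rational number $\varepsilon\in(0,1)$ is chosen so that all $p(s_j)$, including $p(s_0)$, are positive. The adversary distributes the remaining mass $\lambda$ freely among the pairs. Every state has the action $0$. The state $s_i$, for $i\ge1$, also has the action $L_i$. The pairs in $E_0$ also have the action $e_n^\top$. Lemma~\ref{lem:five}(b) with $z=s_0$ gives Assumption~\ref{ass:aper}.

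\smallskip\noindent\textbf{The dynamics.} Let $\T_0$ be the Bellman operator with zero rewards. Regard $\xi\in\mathbb R^n$ as a function on $s_1,\dots,s_n$, extended by zero to the other states. Let $\xi\ge0$, $\rho>0$ and $b\in\mathbb R$, and put $b'=b+\beta\rho\sum_j\xi_j\ge b$. At the vector $b+\rho\xi$, keep actions have value $b$, and action $\ell$ has value $b'+\varepsilon\rho\,\ell\xi$. Therefore
\begin{equation}\label{eq:sim}
\T_0(b+\rho\xi)=b'+\varepsilon\rho\big((L\xi)^++\xi_n\one_{E_0}\big).
\end{equation}
At the vector $b+\rho\one_{E_k}$, every action $\ell$ has value $b$, since the adversary can avoid $E_k$. By \eqref{eq:rot},
\begin{equation}\label{eq:store}
\T_0(b+\rho\one_{E_k})=b+\rho\one_{E_{k+1}}.
\end{equation}

Take an input $\xi(0)$ from Lemma~\ref{lem:relu}. If $\xi_n(t)=0$ for all $t$, then by \eqref{eq:sim} the vector $\T_0^t\xi(0)$ equals $\varepsilon^t\xi(t)$ modulo constants, and this tends to $0$. Otherwise $\xi(\tau)=e_n$ for some $\tau$. By \eqref{eq:sim} and \eqref{eq:store}, $\T_0^{\tau+1+k}\xi(0)$ then equals $\varepsilon^{\tau+1}\one_{E_k}$ modulo constants for all $k\ge0$. This sequence has period $5$.

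It remains to move the input into the rewards. Set
\[
r(s,a)=p^\top\xi(0)-\xi(0)(s),\qquad p\in\cp^a_s .
\]
This is rational and does not depend on $p$, because the probabilities of $s_1,\dots,s_n$ are fixed in each uncertainty set. Then $\T V=\T_0(V+\xi(0))-\xi(0)$, and so $\T^t0=\T_0^t\xi(0)-\xi(0)$. Thus robust RVI converges from $0$ if and only if $\xi_n(t)=0$ for all $t$, which is undecidable by Lemma~\ref{lem:relu}. \qed

\end{document}
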